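\documentclass[12pt]{article}

\usepackage{bm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cT}{{\cal T}}
\newcommand{\Capa}{\operatorname{Cap}}

\title{An Infinite-Width Limit between Singular Learning and Kernel Regression:\\ Hierarchical Learning Minimizes a Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Singular learning theory describes a Bayesian neural network of fixed width. Kernel theory describes a network so wide that its hidden weights learn nothing. In this paper, we solve the limit that lies between the two.

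We consider a three-layer tanh network with $M$ inputs, $N$ outputs, $n$ samples, and $H\sim\kappa(\log n)^{M+1}$ hidden units. The teacher may be zero, a finite network, or an infinitely wide network. We prove that the excess free energy, divided by $(\log n)^{M+1}$, converges to the minimum of $\kappa\log(1/\varphi(E))+N\cC(E)$ over the symmetric sets $E$ containing the hidden weights of the teacher. Here $\varphi$ is the prior and $\cC$ is a Monge--Amp\`ere capacity determined by the poles of tanh. Under the posterior, the hidden weights follow the prior conditioned on a minimizing set. If $(\log n)^M\ll H\ll(\log n)^{M+1}$, hierarchical learning attains the best coefficient possible for any learning machine. If $(\log n)^{M+1}\ll H\le n^{o(1)}$, its coefficient is that of fixed random weights. For $M=1$ the minimum is given by elliptic integrals and has phase transitions.
\end{abstract}

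\section{Introduction}

The free energy of a Bayesian learning machine is its accumulated prediction loss. When the width $H$ of a neural network is fixed and the sample size $n$ grows, the free energy exceeds the entropy of the data by $\lambda\log n$, where $\lambda$ is a real log canonical threshold \cite{W09}. For three-layer networks, values and bounds of $\lambda$ are given in \cite{W01,AW05,Kur26}. When $H$ is sent to infinity first, a suitably normalized network becomes a Gaussian process whose kernel does not depend on the data \cite{Neal}.

Watanabe \cite{W26} compared single-layer learning, in which the hidden weights are drawn at random and frozen, with hierarchical learning, in which they are estimated. For the zero target and a large fixed $H$, he obtained the learning coefficient $HN/2$ for the former and an upper bound of order $H^{M/(M+1)}N^{1/(M+1)}$ for the latter. He ended by calling for an infinite-width limit in which the hierarchical structure survives. Such a limit should tell us how wide a network can be before it stops learning its kernel, which kernel it learns, and how much it gains when the target is not zero.

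In this paper we answer these three questions for the same learning machine. The limit is $H\sim\kappa(\log n)^{M+1}$. In this limit the network learns one object, the support of its hidden weights. It chooses this set by balancing prior probability against a capacity from pluripotential theory. We obtain the exact leading coefficient of the free energy for every $\kappa$ and in all input and output dimensions.

Other joint limits have been studied, mainly with the methods of statistical physics. In those limits the width grows like a power of $n$, often together with the input dimension or the depth \cite{LS21,Pac23,NB26,HJ26}. Here the input dimension is fixed, and the whole excess free energy is only a power of $\log n$. The order $(\log n)^{M+1}$ is familiar from regression with a fixed Gaussian kernel \cite{SKF08} and from Gaussian processes with one learned bandwidth \cite{VZ09}.

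The proof uses several known tools. The capacity enters through the solution of Kolmogorov's problem on widths by Zakharyuta and Nivoche \cite{Zak09,Niv04,BN22}, which we transfer to tanh units by Martineau's duality theorem \cite{APS04}. The integral over the hidden weights is estimated by the idea of sample compression \cite{LW86}. The reduction of a free energy to small-ball probabilities is of a standard kind \cite{HO97}.

\section{Two Free Energies and a Capacity}

In this section, we define the learning machine, the teacher, and the capacity. Throughout, $M$ and $N$ are fixed, $L=\log n$, and $c,C$ are positive constants independent of $n$ and $H$.

The input $X$ is uniform on $Q=[-1,1]^M$. We write $q$ for its distribution and $\|\cdot\|$ for the norm of $L^2(q)$. The learning machine is
\[
p(y|x,a,\bm b)=\frac{1}{(2\pi)^{N/2}}\exp\Bigl(-\frac12|y-f(x,a,\bm b)|^2\Bigr),
\qquad
f(x,a,\bm b)=\sum_{h=1}^H a_h\sigma_{b_h}(x),
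\]
where $\sigma_b(x)=\tanh(b\cdot x)$ and $\bm b=(b_1,\dots,b_H)$. Under the prior, all weight vectors are independent, each $a_h\in\RR^N$ is standard normal, and each $b_h\in\RR^M$ has distribution $\varphi$. We assume that $\varphi$ is supported on
\[
B=\{b\in\RR^M:|b|_\infty\le R\},\qquad 0<R\le\infty,
\]
that it has a positive continuous density on $B$, and that $\int e^{|b|}d\varphi<\infty$. The prior of \cite{W26} is the standard normal distribution, with $R=\infty$.

The output is $Y=f^*(X)+\xi$, where $\xi$ is independent standard normal noise. The teacher $f^*$ is a network with Gaussian output weights whose hidden weights are spread according to a finite measure $\nu$. Precisely, its $N$ components are independent centered Gaussian processes with covariance
\[
\int\sigma_b(x)\sigma_b(x')\,d\nu(b).
\]
We may take $\nu$ invariant under $b\mapsto-b$. We assume that its support $T$ is a compact subset of the interior of $B$, and impose one regularity condition. Let $T_+$ be the set where the absolutely continuous part of $\nu$ has positive density.

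\vskip2mm\noindent
{\bf Condition (R).} Outside a pluripolar set, every point of $T$ is a point of positive upper Lebesgue density of $T_+$.
\vskip2mm

The zero set of a nonzero polynomial is pluripolar. Hence (R) holds for the zero target ($\nu=0$), for teachers with finitely many hidden units, and for teachers depending on fewer than $M$ linear combinations of the inputs. It also holds if $T$ is a finite union of convex bodies on which $\nu$ has positive density.

The free energies of single-layer learning and hierarchical learning are
\begin{align*}
F_1(n)&=-\EE\,\EE_{\bm b}\log\EE_a\prod_{i=1}^np(Y_i|X_i,a,\bm b),\\
F_2(n)&=-\EE\log\EE_{\bm b}\,\EE_a\prod_{i=1}^np(Y_i|X_i,a,\bm b),
\end{align*}
where $\EE$ averages over the teacher and the sample, and $\EE_a,\EE_{\bm b}$ over the prior. Let $S=\frac N2\log(2\pi e)$ be the entropy of the noise, and put $\bar F_i(n)=F_i(n)-nS$. The generalization error $G_i(n)$ is the expected Kullback--Leibler distance from the true conditional distribution to the predictive one. For each $H$ it satisfies \cite{W26}
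\begin{equation}\label{eq:GF}
G_i(n)=\bar F_i(n+1)-\bar F_i(n).
\end{equation}

We now let the hidden weight be complex, with the bilinear product $b\cdot x$, and define
\[
\Omega=\{b\in\CC^M:\ b\cdot x\ne i\pi/2\ \mbox{ for all }x\in Q\}.
\]
This is a star-shaped domain containing $\RR^M$. Since $Q$ is convex and symmetric, $\Omega$ is the set of weights for which $\sigma_b$ has no pole on $Q$. The Bedford--Taylor capacity \cite{BT82} of a Borel set $E$ in a domain $D\subset\CC^M$ is
\[
\Capa(E,D)=\sup\Bigl\{\int_E(dd^cu)^M:\ u\mbox{ is plurisubharmonic on }D,\ -1\le u\le0\Bigr\},
\]
where $dd^c=2i\partial\bar\partial$. For $M=1$ it is the capacity of a plane condenser. We use the normalization
\begin{equation}\label{eq:C}
\cC(E)=\frac{\Capa(E,\Omega)}{2^{M+2}(2\pi)^M(M+1)!}.
\end{equation}
Cubes have positive finite capacity, and $\cC(\RR^M)=\infty$; see the end of subsection \ref{sub:one}.

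\section{Main Results}

We call a Borel set $E$ \emph{admissible} if $E=-E$ and $T\subset E\subset B$. For $0<\kappa<\infty$ define
\begin{equation}\label{eq:Phi}
\Phi(\kappa)=\inf_{E\ {\rm admissible}}\Bigl\{\kappa\log\frac1{\varphi(E)}+N\cC(E)\Bigr\},
\end{equation}
and put $\Phi(0)=N\cC(T)$ and $\Phi(\infty)=N\cC(B)$. We let $n$ and $H$ tend to infinity along any sequence such that
\begin{equation}\label{eq:limit}
\frac{H}{L^M}\to\infty,\qquad\frac{\log H}{L}\to0,\qquad\frac{H}{L^{M+1}}\to\kappa\in[0,\infty].
\end{equation}

\begin{theorem}\label{thm:main}
Under eq.(\ref{eq:limit}) the following statements hold.
\begin{enumerate}
\item[(i)] Hierarchical learning satisfies
\[
\frac{F_2(n)-nS}{(\log n)^{M+1}}\to\Phi(\kappa).
\]
If $0<\kappa<\infty$, the infimum in eq.(\ref{eq:Phi}) is attained.
\item[(ii)] Single-layer learning satisfies $\liminf\bar F_1(n)/L^{M+1}\ge N\cC(B)$. If $\kappa>0$, then $\bar F_1(n)/L^{M+1}\to N\cC(B)$.
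\item[(iii)] For any conditional densities $p(Y^n|X^n)$, which may depend on $\nu$,
\[
\liminf\frac{-\EE\log p(Y^n|X^n)-nS}{(\log n)^{M+1}}\ge N\cC(T).
\]
\end{enumerate}
\end{theorem}

Thus at $\kappa=0$ hierarchical learning has the same coefficient as a machine that is told the kernel of the teacher. At $\kappa=\infty$ it has the same coefficient as single-layer learning. With the prior of \cite{W26}, $\bar F_1(n)/\bar F_2(n)\to\infty$ for every finite $\kappa$.

The second theorem identifies what is learned.

\begin{theorem}\label{thm:post}
Let $0<\kappa<\infty$, and let $\bm b$ be drawn from the posterior of hierarchical learning. Then the bounded Lipschitz distance from $H^{-1}\sum_h\delta_{b_h}$ to the set
\[
\{\varphi(\,\cdot\,|E):\ E\mbox{ is a minimizer in eq.(\ref{eq:Phi})}\}
\]
converges to zero in probability.
\end{theorem}

In particular, the learned kernel $H^{-1}\sum_h\sigma_{b_h}(x)\sigma_{b_h}(x')$ is close to $\varphi(E)^{-1}\int_E\sigma_b(x)\sigma_b(x')d\varphi(b)$ for a minimizer $E$. Theorem \ref{thm:main} also gives the learning curve of one wide network.

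\begin{corollary}\label{cor}
Let $n(t)=\lfloor\exp(tH^{1/(M+1)})\rfloor$, and let $E_t$ be any minimizer for $\kappa=t^{-M-1}$. For $0<t_1<t_2$,
\[
\lim_{H\to\infty}\frac1H\sum_{n(t_1)\le n<n(t_2)}G_2(n)=(M+1)N\int_{t_1}^{t_2}\cC(E_t)\,t^M\,dt,
\]
and $\cC(E_t)$ is non-increasing in $t$. If $R<\infty$, the same formula holds for $G_1$ with $B$ in place of $E_t$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, $\bar F_2(n(t))/H\to\min_E\{-\log\varphi(E)+Nt^{M+1}\cC(E)\}$. The limit is a concave function of $t^{M+1}$ with supergradient $N\cC(E_t)$. Likewise $\bar F_1(n(t))/H\to Nt^{M+1}\cC(B)$. Now use eq.(\ref{eq:GF}).
\end{proof}

In other words, on average over $\log n$,
\[
G_1(n)\cong(M+1)N\cC(B)\frac{(\log n)^M}{n},\qquad
G_2(n)\cong(M+1)N\cC(E_t)\frac{(\log n)^M}{n}.
\]
In \cite{W26}, the inequality $G_1\ge G_2$ was derived from the hypothesis that $F_1-F_2$ is non-decreasing. Since $E_t\subset B$, this hypothesis holds at leading order in our limit when $R<\infty$.

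For one input the variational problem can be solved. Let ${\bf K}(k)$ be the complete elliptic integral of the first kind with modulus $k$.

\begin{theorem}\label{thm:one}
Let $M=1$, and let $\varphi$ be the standard normal distribution conditioned on $B$. Let $T=[-s_0,s_0]$, or let $T$ be finite or empty and $s_0=0$. For $0<\kappa<\infty$, every minimizer is an interval $[-s,s]$ up to a null set, and
\[
\Phi(\kappa)=\min_{s_0\le s\le R}\Biggl\{\kappa\log\frac{{\rm erf}(R/\sqrt2)}{{\rm erf}(s/\sqrt2)}+\frac{N}{8\pi}\,\frac{{\bf K}(k_s)}{{\bf K}(\sqrt{1-k_s^2})}\Biggr\},
\qquad k_s=\frac{2s}{\sqrt{\pi^2+4s^2}}.
\]
If $s_0>0$, then $s=s_0$ for all sufficiently small $\kappa$. If $R<\infty$, then $s=R$ for all sufficiently large $\kappa$. In either case $\Phi$ is not analytic on $(0,\infty)$.
\end{theorem}

So for $0<s_0<R<\infty$ there is a phase in which the support of the teacher is recovered exactly, and a phase in which the kernel does not move.

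\section{Kernels and Their Capacity}

In this section, we prepare four lemmas. Let $m$ be a finite measure on $\RR^M$ with total mass $|m|$. Let $K_m$ be the operator on $L^2(q)$ with kernel $\int\sigma_b(x)\sigma_b(x')dm(b)$, whose trace is at most $|m|$. For $g\in L^2(q)$ put
\[
\hat g(b)=\int g(x)\sigma_b(x)\,dq(x).
\]
This is an odd holomorphic function on $\Omega$. For real $n>1$ and $b\in\Omega$ define
\[
D_n(m)=\tfrac12\log\det(1+nK_m),\qquad v_n(m,b)=n\|(1+nK_m)^{-1/2}\sigma_b\|^2.
\]
Then $D_n$ is increasing in $m$, $v_n$ is decreasing in $m$, and $D_n(tm)=D_{tn}(m)$. For real $b$,
\begin{align}
v_n(m,b)&=\sup\Bigl\{n\hat g(b)^2:\ \|g\|^2+n\int\hat g^2dm\le1\Bigr\},\label{eq:v}\\
D_n(m+\delta_b)&=D_n(m)+\tfrac12\log(1+v_n(m,b)).\label{eq:rank}
\end{align}
The inequalities $\log\det(1+A)\le{\rm tr}A$ and $x/(1+x)\le\log(1+x)$ give
\begin{align}
D_n(m')\le D_n(m+m')&\le D_n(m)+\tfrac12\int v_n(m,b)\,dm'(b),\label{eq:comp}\\
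\int v_n(m,b)\,dm(b)&\le2D_n(m).\label{eq:self}
\end{align}

\subsection{Results from complex analysis}

We use the following known facts. A domain $D$ is \emph{strictly hyperconvex} if $D=\{\rho<0\}$, where $\rho<1$ is a continuous plurisubharmonic function on a bounded domain and the sets $\{\rho<t\}$, $0\le t<1$, are connected and relatively compact in it. We call a set $E=-E\subset\RR^M$ a \emph{block} if it is a finite union of closed cubes parallel to the axes. A block is polynomially convex and regular in the sense of pluripotential theory.

\vskip2mm\noindent
{\bf (A)} \cite{BT82,Kli91} Capacity is monotone and continuous along increasing unions, and adding a pluripolar set does not change it. In a strictly hyperconvex domain it is continuous along decreasing sequences of compact sets. There, the regularized relative extremal function $u$ of a compact set $E$ has Monge--Amp\`ere measure $(dd^cu)^M$ supported on $E$, with mass $\Capa(E,D)$. Monge--Amp\`ere measures converge weakly along uniformly bounded decreasing sequences.

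\vskip2mm\noindent
{\bf (B)} \cite{Zak09,Niv04,BN22} Let $E$ be a regular, holomorphically convex compact subset of a strictly hyperconvex domain $D\subset\CC^M$. The Kolmogorov widths $d_j$ of the unit ball of $H^\infty(D)$, in the uniform norm on $E$, satisfy
\[
\lim_{j\to\infty}\frac{-\log d_j}{j^{1/M}}=2\pi\Bigl(\frac{M!}{\Capa(E,D)}\Bigr)^{1/M}.
\]

\noindent
{\bf (C)} \cite[Chapter 3]{APS04} Let $P\subset\CC^M$ be a compact convex set containing $0$, and let $P^*=\{\zeta:\zeta\cdot x\ne1\mbox{ for all }x\in P\}$. The Fantappi\`e transform $\Lambda\mapsto\Lambda((1-\zeta\cdot x)^{-1})$ is a topological isomorphism from the strong dual of ${\cal O}(P)$ onto ${\cal O}(P^*)$.

\vskip2mm\noindent
{\bf (D)} \cite[Section 3.2]{Hor94} Consider a sequence of plurisubharmonic functions $u_n$ on a domain, locally uniformly bounded above and not tending locally uniformly to $-\infty$. A subsequence converges in $L^1_{\rm loc}$ to a plurisubharmonic function $u$. Along it, $\limsup\sup_Eu_n\le\sup_Eu$ for every compact $E$.

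\vskip2mm\noindent
{\bf (E)} Let $P_r$ denote the closed polydisc of radius $r$ about a given real point. For each $\delta>0$ there is $\gamma\in(0,1)$ with the following property. If $A\subset P_r\cap\RR^M$ has measure at least $\delta r^M$ and $u$ is plurisubharmonic near $P_{2r}$, then
\[
\sup_{P_r}u\le\gamma\sup_Au+(1-\gamma)\sup_{P_{2r}}u.
\]
For $M=1$ this is the two-constants theorem, because a real set of length $\ell$ has logarithmic capacity at least $\ell/4$ \cite{Ahl73}. The general case follows by induction on $M$ and Fubini's theorem.
\vskip2mm

The domain $\Omega$ is unbounded, so we exhaust it. Let $Q_\eta$ be the closed $\eta$-neighborhood of $Q$ in $\CC^M$, and put
\[
\Omega_\eta=\{b:\ b\cdot x\ne i\pi/2\mbox{ for all }x\in Q_\eta\},\qquad
\psi(b)=\max_{x\in Q}\frac{|b|}{|i\pi/2-b\cdot x|}.
\]
The function $\psi$ is continuous and plurisubharmonic on $\Omega$, and $\Omega_\eta=\{\psi<1/\eta\}$. These sets are symmetric, star-shaped, and relatively compact in $\Omega$. Hence they are strictly hyperconvex, with $\rho=\eta\psi-1$ on $\Omega_{\eta/2}$. For compact $E\subset\RR^M$,
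\begin{equation}\label{eq:exhaust}
\Capa(E,\Omega_\eta)\downarrow\Capa(E,\Omega)\qquad(\eta\downarrow0).
\end{equation}
Indeed, each term is at least $\Capa(E,\Omega)$. The extremal functions decrease to a plurisubharmonic function $u$ on $\Omega$ with values in $[-1,0]$. By (A), the limit of the capacities is $\int_E(dd^cu)^M\le\Capa(E,\Omega)$. Exchanging two infima, we also see that $\cC$ is continuous along decreasing sequences of real compact sets.

\subsection{The determinant of a tanh kernel}

\begin{lemma}\label{lem:spec}
Let $E$ be a block and $\lambda_E$ the Lebesgue measure on $E$. Then
\[
D_n(\lambda_E)=(\cC(E)+o(1))L^{M+1}.
\]
If $m_n$ is supported in $E$ and $|m_n|\le n^{o(1)}$, then $D_n(m_n)\le(\cC(E)+o(1))L^{M+1}$.
\end{lemma}

\begin{proof}
Fix a small $\eta$ with $E\subset\Omega_{3\eta}$; constants may depend on $\eta$. Let $\cB$ be the Bergman space of $\Omega_\eta$, and let $\cB^+$ and $\cB^-$ be its even and odd parts. Let $r(t)$ and $r^\pm(t)$ count the singular values larger than $e^{-t}$ of the restriction maps from these spaces to $L^2(E)$. By symmetry, $r=r^++r^-$. Let $r_E(t)$ be the same count for the map $g\mapsto\hat g$ from $L^2(q)$ to $L^2(E)$. The squared singular values of this map are the eigenvalues of $K_{\lambda_E}$. Put $\gamma_\eta=\Capa(E,\Omega_\eta)/((2\pi)^MM!)$.

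\emph{Step 1: an interpolation inequality.} Let $b^1$ be the first coordinate of $b$. For every $\theta\in(0,1)$ and $U\in\cB$,
\begin{equation}\label{eq:interp}
\sup_E|U|\le C_\theta\|b^1U\|_{L^2(E)}^{1-\theta}\|U\|_\cB^\theta\le C'_\theta\|U\|_{L^2(E)}^{1-\theta}\|U\|_\cB^\theta.
\end{equation}
Indeed, on each cube of $E$ the mean value theorem gives $\sup|U|\le C\|b^1U\|_{C^1}$. The Gagliardo--Nirenberg inequality interpolates this norm between $L^2$ and $C^k$, with an exponent on the $C^k$ norm that tends to zero as $k\to\infty$. Cauchy's estimates bound the $C^k$ norm by a multiple of $\|U\|_\cB$.

\emph{Step 2: odd holomorphic functions.} The unit ball of $\cB$ is bounded in $H^\infty(\Omega_{2\eta})$, so (B) gives $\limsup r(t)/t^M\le\gamma_{2\eta}$. The unit ball of $H^\infty(\Omega_\eta)$ is bounded in $\cB$. Projecting it on the first $r(t)$ singular vectors and applying eq.(\ref{eq:interp}) to the remainder gives $d_{r(t)}\le Ce^{-(1-\theta)t}$. Thus (B) gives $\liminf r(t)/t^M\ge\gamma_\eta$.

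Multiplication by $b^1$ is bounded from $\cB^\mp$ to $\cB^\pm$. Hence $\|b^1U\|_{L^2(E)}\le Ce^{-t}\|U\|_\cB$ on a subspace of $\cB^\mp$ of codimension at most $r^\pm(t)$. By eq.(\ref{eq:interp}) and the min-max principle, $r^\mp((1-\theta)t-C)\le r^\pm(t)$. Since $\theta$ is arbitrary,
\begin{equation}\label{eq:odd}
\frac{\gamma_\eta}2\le\liminf\frac{r^-(t)}{t^M}\le\limsup\frac{r^-(t)}{t^M}\le\frac{\gamma_{2\eta}}2.
\end{equation}

\emph{Step 3: representation by tanh units.} Let $U\in\cB^-$ and write $z=2b\cdot x/\pi$. Apply (C) to $P=Q_\eta$ with $\zeta=2b/(i\pi)$, and take the odd part in $b$. We obtain a functional $\Lambda_0$ in the variable $x$, depending linearly on $U$, such that
\[
U(b)=\Lambda_0\Bigl(\frac z{1+z^2}\Bigr),\qquad|\Lambda_0(g)|\le C\|U\|_\cB\sup_{Q_{2\eta}}|g|.
\]
M\"obius inversion of the partial fraction expansion $\tanh(\pi z/2)=\frac4\pi\sum_{k\ {\rm odd}}z/(z^2+k^2)$, with sums over positive $k$, gives
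\[
\frac z{1+z^2}=\frac\pi4\sum_{k\ {\rm odd}}\frac{\mu(k)}k\tanh\frac{\pi z}{2k}.
\]
All the sums converge absolutely. For odd $g$ define
\[
\Lambda(g)=\frac\pi4\sum_{k\ {\rm odd}}\frac{\mu(k)}k\Lambda_0\bigl(g(\cdot/k)\bigr).
\]
Since $g(0)=0$, we have $\sup_{Q_{2\eta}}|g(\cdot/k)|\le Ck^{-1}\sup_{Q_{2\eta}}|g|$. Therefore
\begin{equation}\label{eq:rep}
U(b)=\Lambda(\sigma_b)\quad(b\in E),\qquad|\Lambda(g)|\le C\|U\|_\cB\sup_{Q_{2\eta}}|g|.
\end{equation}

\emph{Step 4: return to real inputs.} Let $\Pi_p$ be the orthogonal projection of $L^2(q)$ on polynomials of degree at most $p$. The functions $\sigma_b$, $b\in E$, are holomorphic and bounded on a common neighborhood of $Q$. Hence $\|\sigma_b-\Pi_p\sigma_b\|\le Ce^{-2c_0p}$, where $c_0>0$ does not depend on $\eta$. By the Bernstein--Walsh and Nikolskii inequalities, a polynomial $P$ of degree $p$ satisfies
\[
\sup_{Q_{2\eta}}|P|\le Ce^{c(\eta)p}\|P\|,\qquad c(\eta)\to0\quad(\eta\to0).
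\]
Take $\eta$ so small that $c(\eta)<c_0$. Summing the differences $\Pi_{j+1}\sigma_b-\Pi_j\sigma_b$ gives $\sup_{Q_{2\eta}}|\sigma_b-\Pi_p\sigma_b|\le Ce^{-c_0p}$.

Let $g$ be the odd polynomial of degree at most $p$ such that $\int gP\,dq=\Lambda(P)$ for all odd polynomials $P$ of degree at most $p$. It depends linearly on $U$, and $\hat g(b)=\Lambda(\Pi_p\sigma_b)$. By eq.(\ref{eq:rep}),
\[
\|g\|\le Ce^{c(\eta)p}\|U\|_\cB,\qquad\sup_E|U-\hat g|\le Ce^{-c_0p}\|U\|_\cB.
\]
With $p=\lceil2t/c_0\rceil$, this yields $r^-(t)\le r_E((1+2c(\eta)/c_0)t+C)$ for large $t$. Conversely, $g\mapsto\hat g$ is bounded from $L^2(q)$ to $\cB^-$, so $r_E(t)\le r^-(t+C)$. Letting $\eta\to0$ in eq.(\ref{eq:odd}) and using eq.(\ref{eq:exhaust}), we obtain
\[
\frac{r_E(t)}{t^M}\to\frac{\Capa(E,\Omega)}{2(2\pi)^MM!}.
\]
It follows that
\[
D_n(\lambda_E)=\int_{-\infty}^\infty\frac{r_E(t)\,dt}{1+e^{2t-L}}
=\frac{\Capa(E,\Omega)+o(1)}{2(2\pi)^M(M+1)!}\Bigl(\frac L2\Bigr)^{M+1},
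\]
which is the first assertion.

For the second, fix $\epsilon>0$ and put $m=n^\epsilon\lambda_E$. By eq.(\ref{eq:v}) and eq.(\ref{eq:interp}), $v_n(m,b)\le Cn^{1-(1+\epsilon)(1-\theta)}\le Cn^{-\epsilon/2}$ on $E$ if $\theta$ is small. Then eq.(\ref{eq:comp}) gives $D_n(m_n)\le D_{n^{1+\epsilon}}(\lambda_E)+o(1)$. Let $\epsilon\to0$.
\end{proof}

\subsection{The set spanned by a configuration of hidden units}

Let $\tau_n>0$ and $R_n$ be sequences with $\tau_n=o(L)$ and $R_n\to\infty$, and define
\[
A_n(m)=\{b\in\RR^M:\ v_n(m,b)\le e^{\tau_n}\ \mbox{ or }\ |b|_\infty>R_n\}.
\]
Apart from the tail, this is the set of units that can be added to $m$ at little cost, by eq.(\ref{eq:rank}). The next lemma shows that if this set has large prior probability, then $m$ has already paid a capacity. No regularity of $m$ is needed.

\begin{lemma}\label{lem:lsc}
Let $m_n\ge\nu$ and $|m_n|\le n^{o(1)}$. Every subsequence has a further subsequence along which, for some admissible set $E$,
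\[
\varphi(A_n(m_n)\setminus E)\to0,\qquad\liminf\frac{D_n(m_n)}{L^{M+1}}\ge\cC(E).
\]
If $\varphi(A_n(m_n))\to1$, then we can take $E=B$, and $v_n(m_n,\cdot)\le n^{o(1)}$ uniformly on compact subsets of $B$.
\end{lemma}

\begin{proof}
Put $u_n(b)=L^{-1}\log v_n(m_n,b)$. This function is even. It is plurisubharmonic on $\Omega$, because $v_n$ is the squared norm of a holomorphic map into a Hilbert space. Moreover,
\[
\frac{n\|\sigma_b\|^2}{1+n|m_n|}\le v_n(m_n,b)\le n\|\sigma_b\|^2.
\]
By (D), a subsequence converges to an even plurisubharmonic function $u$ with $0\le u\le1$.

Let $A'_n=\{b\in\RR^M:v_n(m_n,b)\le e^{\tau_n+\sqrt L}\}$. Passing to a subsequence, we may assume that the indicator of $A'_n$ converges to a function $\chi$ in the weak-$*$ topology of $L^\infty(\RR^M)$. We claim that, for $b_0\in\RR^M$,
\begin{equation}\label{eq:density}
\limsup_{r\to0}r^{-M}\int_{|b-b_0|_\infty\le r}\chi(b)\,db>0\quad\Longrightarrow\quad u(b_0)=0.
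\end{equation}
Under the hypothesis, there are $\delta>0$ and arbitrarily small $r$ such that $A'_n\cap P_r$ has measure at least $\delta r^M$ for large $n$, where $P_r$ is centered at $b_0$. On this set $u_n\le o(1)$. The submean inequality, (E), and (D) give
\[
u(b_0)\le\limsup_n\sup_{P_r}u_n\le(1-\gamma)\sup_{P_{2r}}u.
\]
Let $r\to0$. Upper semicontinuity gives $u(b_0)\le(1-\gamma)u(b_0)$, which proves eq.(\ref{eq:density}).

By eq.(\ref{eq:self}) and Lemma \ref{lem:spec},
\[
\int v_n(m_n,b)\,d\nu(b)\le\int v_n(\nu,b)\,d\nu(b)\le CL^{M+1}.
\]
Hence the complement of $A'_n$ has $\nu$-measure $o(1)$, and $\chi=1$ almost everywhere on $T_+$. By (R) and eq.(\ref{eq:density}), $u=0$ on $T$ outside a pluripolar set. Define the admissible set
\[
E=T\cup\{b\in B:u(b)=0\}.
\]
By eq.(\ref{eq:density}) and Lebesgue's differentiation theorem, $\chi=0$ almost everywhere on $B\setminus E$. Since $R_n\to\infty$, it follows that $\varphi(A_n(m_n)\setminus E)\to0$.

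Fix a small $\epsilon>0$. The set $V=\{b\in\RR^M:u(b)<\epsilon\}$ is open and symmetric, and it contains $E$ up to a pluripolar set. On any block $E'\subset V$, (D) gives $v_n(m_n,\cdot)\le n^{2\epsilon}$ for large $n$. By eq.(\ref{eq:comp}) with $m'=n^{-3\epsilon}\lambda_{E'}$,
\[
D_n(m_n)\ge D_{n^{1-3\epsilon}}(\lambda_{E'})-o(1)=\bigl((1-3\epsilon)^{M+1}\cC(E')-o(1)\bigr)L^{M+1}.
\]
Blocks exhaust $V$, and $\cC(V)\ge\cC(E)$. Letting $\epsilon\to0$ proves the bound on $D_n(m_n)$.

Finally, if $\varphi(A_n(m_n))\to1$, then $\chi=1$ almost everywhere on $B$. So $u=0$ on all of $B$ by eq.(\ref{eq:density}), and the last assertion follows from (D).
\end{proof}

Next we show that almost all hidden units lie in the set spanned by a few of them. For $I\subset\{1,\dots,H\}$ write
\[
m_I=\nu+\sum_{h\in I}\delta_{b_h},\qquad m_{\bm b}=\sum_{h=1}^H\delta_{b_h}.
\]

\begin{lemma}\label{lem:compress}
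Under eq.(\ref{eq:limit}), the sequences $\tau_n,R_n$ and a sequence $k_n$ can be chosen so that $k_n=o(H)$, $k_n\le L^{M+1/2}$, and the following holds for large $n$. For every $\bm b$ there is a set $I$ with $|I|\le k_n$ such that $b_h\in A_n(m_I)$ for all $h\notin I$.
\end{lemma}

\begin{proof}
Start with $I=\emptyset$. As long as some $h\notin I$ has $b_h\notin A_n(m_I)$, add $h$ to $I$. By eq.(\ref{eq:rank}), each step increases $D_n(m_I)$ by more than $\tau_n/2$.

Suppose first that $\tau_n=L/j$ and $R_n=j$ for a large fixed $j$. Then $m_I$ is supported in a fixed cube, so Lemma \ref{lem:spec} gives $D_n(m_I)\le C_jL^{M+1}$ uniformly in $\bm b$. The procedure therefore stops within $2jC_jL^M$ steps. Since $H/L^M\to\infty$, it suffices to let $j$ tend to infinity slowly enough with $n$.
\end{proof}

The number of sets $I$ with $|I|\le k_n$ is $e^{o(H)}$. If $H\le L^{M+2}$, it is also $e^{o(L^{M+1})}$.

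\subsection{From determinants to free energies}

For the upper bounds we use Jensen's inequality. The functional $w\mapsto-\log\EE_ae^{-w(a)}$ is concave. Hence, for each fixed $\bm b$,
\begin{align}
&-\EE\log\EE_a\prod_ip(Y_i|X_i,a,\bm b)-nS
\le-\EE\log\EE_a\,e^{-n\|f-f^*\|^2/2}\nonumber\\
&\qquad=ND_n(m_{\bm b})+\frac N2\int v_n(m_{\bm b},b)\,d\nu(b)=:W_n(\bm b),\label{eq:W}
\end{align}
where the equality is a Gaussian integral.

For the lower bounds we compare two joint distributions. In both, $f^*$ and $(a,\bm b)$ are independent, and $(a,\bm b)$ follows the prior. Under $\QQ$ the sample is generated by $f^*$, and under $\PP$ it is generated by $f(\cdot,a,\bm b)$. Then $\bar F_2(n)$ is the Kullback--Leibler distance from $\QQ$ to $\PP$ for the variables $(f^*,X^n,Y^n)$, and $\bar F_1(n)$ is that for $(f^*,\bm b,X^n,Y^n)$. For any event ${\cal E}$ in the respective variables, the data-processing inequality gives
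\begin{equation}\label{eq:dp}
\bar F_i(n)\ge\QQ({\cal E})\log\frac1{\PP({\cal E})}-\log2.
\end{equation}
For an event $\cA$ concerning $\bm b$, define
\[
Z_n(\cA)=\EE_{\bm b}\bigl[1_\cA\,e^{-ND_n(\nu+m_{\bm b})}\bigr],
\]
and write $Z_n$ when $\cA$ is the whole space. Put $\varrho=HL^{M+2}=n^{o(1)}$.

\begin{lemma}\label{lem:test}
There are $n'=n^{1-o(1)}$ and an estimator $\tilde f$ such that the event $\cT=\{\|\tilde f-f^*\|^2\le1/n'\}$ satisfies $\QQ(\cT)\to1$ and, for large $n$ and every $\cA$,
\[
\PP(\cT\cap\cA)\le e^2Z_{n'}(\cA)+e^{-\varrho/2}.
\]
\end{lemma}

\begin{proof}
Call a function \emph{good} if it is holomorphic and bounded by $\varrho^2$ on $Q_{1/\varrho}$. A network with all $|a_h|,|b_h|\le\varrho$ is good, and this condition fails with prior probability at most $CHe^{-\varrho}$. The teacher has finite expected squared Bergman norm on a fixed complex neighborhood of $Q$. So it is good with probability tending to one.

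By expansion in Chebyshev polynomials, a good function $f$ satisfies $\|f-\Pi_pf\|\le\varrho^Ce^{-cp/\varrho}\le1/n$ for $p=\lceil\varrho^2\rceil$. Let $\{e_j\}$ be the orthonormal Legendre products of degree at most $p$, and put
\[
\tilde f=\sum_j\Bigl(\frac1n\sum_{i=1}^nY_ie_j(X_i)\Bigr)e_j.
\]
There are at most $\varrho^C$ coefficients. If the sample is generated by a good $f$, each is an unbiased average of independent sub-Gaussian variables with parameter at most $\varrho^C$. Hence, for a sufficiently large constant $C_1$ and $n'=n\varrho^{-C_1}$, the probability of $\|\tilde f-f\|^2>1/n'$ is at most $e^{-\varrho}$.

This proves $\QQ(\cT)\to1$. It also gives
\[
\PP(\cT\cap\cA)\le\PP\bigl(\cA,\ \|f-f^*\|^2\le4/n'\bigr)+e^{-\varrho/2}.
\]
Given $\bm b$, the components of $f-f^*$ are independent centered Gaussian elements with covariance $K_{\nu+m_{\bm b}}$. So the conditional mean of $e^{-n'\|f-f^*\|^2/2}$ is $e^{-ND_{n'}(\nu+m_{\bm b})}$. Markov's inequality completes the proof.
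\end{proof}

Replacing $n$ by $n'$ does not change eq.(\ref{eq:limit}) or the value of $\kappa$. Thus every asymptotic estimate below for $Z_n$ also applies to $Z_{n'}$.

\section{Single-Layer Learning}

In this section, we prove Theorem \ref{thm:main}(ii). We use Lemmas \ref{lem:lsc} and \ref{lem:compress} with $\nu$ replaced by zero.

Let $\cA_n$ be the event that $\varphi(A_n(m_I))\ge1-\epsilon_n$ for some $I$ with $|I|\le k_n$. By Lemma \ref{lem:compress} and a union bound over $I$, the complement has probability at most
\begin{equation}\label{eq:bad}
e^{o(H)}(1-\epsilon_n)^{H-k_n}\le e^{-\epsilon_nH/2}\to0,
\end{equation}
provided that $\epsilon_n\to0$ slowly enough. Apply Lemma \ref{lem:lsc} to arbitrary sequences $\bm b\in\cA_n$, and use $m_{\bm b}\ge m_I$. We obtain
\begin{equation}\label{eq:typical}
\liminf\inf_{\bm b\in\cA_n}\frac{D_n(m_{\bm b})}{L^{M+1}}\ge\cC(B),\qquad
\sup_{\bm b\in\cA_n}\sup_{b\in T}v_n(m_{\bm b},b)\le n^{o(1)}.
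\end{equation}
The lower bound on $\bar F_1(n)$ now follows from eq.(\ref{eq:dp}) with ${\cal E}=\cT\cap\cA_{n'}$ and Lemma \ref{lem:test}.

For the upper bound let $\kappa>0$. We may assume $R<\infty$, since otherwise $\cC(B)=\infty$. By eq.(\ref{eq:W}) and Lemma \ref{lem:spec}, it is enough to prove
\begin{equation}\label{eq:misfit}
\EE_{\bm b}\sup_{b\in T}v_n(m_{\bm b},b)=O(1).
\end{equation}

We claim that $v_n(m_{\bm b},\cdot)\le4$ on $T$ whenever every point of $B$ is within distance $c_1/L$ of some $b_h$, where $c_1$ is a small constant. Let $b_0\in T$, $\|g\|\le1$, and $|\hat g(b_h)|\le n^{-1/2}$ for all $h$. With $\delta={\rm dist}(T,\partial B)$, put
\[
U(b)=\hat g(b)\exp\bigl(-L\delta^{-2}(b-b_0)\cdot(b-b_0)\bigr),\qquad U_*=\sup_{\RR^M}|U|.
\]
Suppose that $U_*>2n^{-1/2}$. Since $|U|\le1/n$ on $\RR^M\setminus B$, the supremum is attained in $B$. On a fixed complex neighborhood of $B$ we have $|U|\le e^{CL}U_*$. The two-constants theorem in half-discs shows that $|U|\le CU_*$ after a complex shift of size $1/L$ in any one coordinate. Cauchy's estimate then gives $|\nabla U|\le CLU_*$ on $B$. If $c_1$ is small, some $b_h$ has $|U(b_h)|\ge U_*/2>n^{-1/2}$, which is a contradiction. Thus $n\hat g(b_0)^2\le4$, and the claim follows from eq.(\ref{eq:v}).

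The covering condition fails with probability at most $CL^Me^{-cH/L^M}\le n^{-c'}$, because $\kappa>0$. The bound in eq.(\ref{eq:bad}) can be made at most $1/n$, because $H\ge cL^2$. We always have $v_n\le n$ at real points. By eq.(\ref{eq:typical}), the left side of eq.(\ref{eq:misfit}) is at most $4+n^{-c'+o(1)}+1$. This proves Theorem \ref{thm:main}(ii).

\section{Hierarchical Learning}

In this section, we prove the remaining statements.

\subsection{Upper bound of the free energy}

Let $E$ be a nonempty admissible block. We show that
\begin{equation}\label{eq:upper}
\bar F_2(n)\le H\log\frac1{\varphi(E)}+(N\cC(E)+o(1))L^{M+1}.
\end{equation}
Choose $p=\lceil CL\rceil$ so that every $\hat g$ differs on $E$ by at most $\|g\|/n$ from a polynomial of degree at most $p$. The space of these polynomials has dimension $d=O(L^M)=o(H)$. Let $\Delta(b_1,\dots,b_d)$ be its Vandermonde determinant, let $\Delta_*=\max_{E^d}|\Delta|$, and put
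\[
\cA=\{\bm b\in E^H:\ |\Delta(b_1,\dots,b_d)|\ge\Delta_*/2\}.
\]

By Markov's inequality for polynomials, each partial derivative of $\Delta$ is at most $Cp^2\Delta_*$ in absolute value on $E^d$. Starting from a maximizer, we can therefore move each of the $Md$ coordinates through an interval of length $c/(dp^2)$ inside its cube and keep $|\Delta|\ge\Delta_*/2$. The density of $\varphi$ is bounded below on $E$. Hence the prior probability of $\cA$ is at least $e^{-CL^M\log L}\varphi(E)^H$.

For $\bm b\in\cA$, Cramer's rule bounds the Lagrange polynomials of the nodes $b_1,\dots,b_d$ by $2$ on $E$. Thus
\[
|\hat g(b)|\le2\sum_{h=1}^d|\hat g(b_h)|+\frac{2d+1}n\|g\|\qquad(b\in E).
\]
By eq.(\ref{eq:v}), $v_n(m_{\bm b},\cdot)\le8d$ on $T$ for large $n$. Together with Lemma \ref{lem:spec}, this gives $W_n(\bm b)\le(N\cC(E)+o(1))L^{M+1}$ uniformly on $\cA$. Restrict the integral over $\bm b$ in $F_2(n)$ to $\cA$, and apply Jensen's inequality and eq.(\ref{eq:W}). We obtain eq.(\ref{eq:upper}).

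By inner regularity of $\varphi$, the infimum in eq.(\ref{eq:Phi}) may be taken over compact sets. Each nonempty admissible compact set is the decreasing intersection of admissible blocks, along which $\cC$ is continuous. Hence $\limsup\bar F_2(n)/L^{M+1}\le\Phi(\kappa)$ for $0<\kappa<\infty$. For $\kappa=0$ use blocks decreasing to $T\cup\{0\}$. For $\kappa=\infty$ use $E=B$ if $R<\infty$; if $R=\infty$ there is nothing to prove.

\subsection{Lower bound of the free energy}

We first prove Theorem \ref{thm:main}(iii). Let $\PP'$ be the distribution under which the outputs follow the given $p(Y^n|X^n)$ and the sample is independent of $f^*$. For every fixed function $g$, Gaussian integration gives $\EE e^{-n'\|f^*-g\|^2/2}\le e^{-ND_{n'}(\nu)}$. Therefore $\PP'(\cT)\le e^{1/2-ND_{n'}(\nu)}$. Lemma \ref{lem:lsc} with $m_n=\nu$ gives $\liminf D_{n'}(\nu)/L^{M+1}\ge\cC(T)$. The data-processing inequality, as in eq.(\ref{eq:dp}), proves (iii). This includes the lower bound in (i) for $\kappa=0$.

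Now let $0<\kappa<\infty$. By Lemma \ref{lem:compress}, for every $\bm b$,
\[
e^{-ND_n(\nu+m_{\bm b})}\le\sum_{|I|\le k_n}e^{-ND_n(m_I)}\prod_{h\notin I}1\{b_h\in A_n(m_I)\}.
\]
In each term, integrate first over the units outside $I$. For any event $\cA$ we get
\begin{equation}\label{eq:key}
Z_n(\cA)\le e^{o(L^{M+1})}\sup_{|I|\le k_n,\ (b_h)_{h\in I}}\ e^{-ND_n(m_I)}\,\varphi(A_n(m_I))^{H-k_n}\,P_I(\cA).
\end{equation}
Here $P_I$ keeps the units in $I$ fixed and draws the others independently from $\varphi(\,\cdot\,|A_n(m_I))$.

Take $\cA$ to be the whole space, and choose measures $m_I$ that attain the supremum within a factor of two. By Lemma \ref{lem:lsc}, every subsequence has a further subsequence and an admissible set $E$ for which
\begin{equation}\label{eq:lower}
\liminf\frac{-\log Z_n}{L^{M+1}}\ge\kappa\log\frac1{\varphi(E)}+N\cC(E)\ge\Phi(\kappa).
\end{equation}
Apply this to $Z_{n'}$. Since $\varrho/L^{M+1}\to\infty$, Lemma \ref{lem:test} and eq.(\ref{eq:dp}) give the same lower bound for $\bar F_2(n)/L^{M+1}$. Comparison with the upper bound proves convergence to $\Phi(\kappa)$. It also shows that $E$ is a minimizer.

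Finally let $\kappa=\infty$. Removing hidden units increases $Z_n$, so in estimating it we may assume $H\le L^{M+2}$. Then eq.(\ref{eq:key}) remains valid. Along any subsequence on which $-\log Z_n=O(L^{M+1})$, the nearly maximizing measures must satisfy $\varphi(A_n(m_I))\to1$. Lemma \ref{lem:lsc} then applies with $E=B$. Hence $\liminf(-\log Z_n)/L^{M+1}\ge N\cC(B)$, and we conclude as before. This completes the proof of Theorem \ref{thm:main}.

\subsection{The posterior distribution of the hidden weights}

We prove Theorem \ref{thm:post}. Fix $\epsilon>0$. Let $\cA$ be the event that $m_{\bm b}/H$ is at distance more than $\epsilon$ from $\varphi(\,\cdot\,|E)$ for every minimizer $E$. We claim that there is $\delta>0$ such that, for large $n$,
\begin{equation}\label{eq:gap}
Z_n(\cA)\le\exp\bigl(-(\Phi(\kappa)+2\delta)L^{M+1}\bigr).
\end{equation}

Otherwise, along a subsequence, there are measures $m_I$ for which the product in eq.(\ref{eq:key}) is at least $\exp(-(\Phi(\kappa)+o(1))L^{M+1})$. Let $E$ be the set supplied by Lemma \ref{lem:lsc}. Since $P_I(\cA)\le1$, the set $E$ is a minimizer and $\varphi(A_n(m_I))\to\varphi(E)>0$. Together with $\varphi(A_n(m_I)\setminus E)\to0$, this shows that $\varphi(\,\cdot\,|A_n(m_I))$ converges to $\varphi(\,\cdot\,|E)$ in total variation.

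The $\epsilon$-ball about $\varphi(\,\cdot\,|E)$ contains a weak neighborhood defined by finitely many bounded test functions. The units in $I$ form a vanishing fraction of all units. Hoeffding's inequality therefore gives $P_I(\cA)\le e^{-cH}$. The product in eq.(\ref{eq:key}) is then at most $\exp(-(\Phi(\kappa)+c\kappa-o(1))L^{M+1})$. This contradiction proves eq.(\ref{eq:gap}).

Let $\ell_n=\log(d\QQ/d\PP)$ for the variables $(f^*,X^n,Y^n)$. For every $t$,
\[
\QQ(\cT,\ \ell_n\le t)\le e^t\,\PP(\cT).
\]
By Lemma \ref{lem:test} and eq.(\ref{eq:lower}), $\ell_n/L^{M+1}\ge\Phi(\kappa)-o(1)$ with probability tending to one. The negative part of $\ell_n$ has mean at most one, and $\EE\ell_n/L^{M+1}\to\Phi(\kappa)$ by Theorem \ref{thm:main}. Therefore $\ell_n/L^{M+1}\to\Phi(\kappa)$ in probability.

Let $\Pi_n(\cA)$ be the posterior probability of $\cA$. It is the conditional $\PP$-probability of $\cA$ given $(f^*,X^n,Y^n)$. Take $\delta$ from eq.(\ref{eq:gap}) applied to $Z_{n'}$, and put $t=(\Phi(\kappa)+\delta)L^{M+1}$. Then
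\[
\EE_\QQ\bigl[1_\cT\,1\{\ell_n\le t\}\,\Pi_n(\cA)\bigr]\le e^t\,\PP(\cT\cap\cA)\to0.
\]
Both indicators tend to one in probability. Hence $\EE_\QQ\Pi_n(\cA)\to0$, which proves Theorem \ref{thm:post}.

\subsection{One-dimensional inputs}\label{sub:one}

We prove Theorem \ref{thm:one}. For $M=1$, the domain $\Omega$ is the plane slit along $\pm i[\pi/2,\infty)$. The map $b=(\pi/2)\sinh z$ identifies it conformally with the strip $|{\rm Im}\,z|<\pi/2$. On the real axis, the Green function of the strip is $-\log\tanh(|z-z'|/2)$, which decreases with $|z-z'|$. The capacity of a compact set is $2\pi$ divided by the least Green energy of a probability measure on it.

A compact set $E$ in the real $z$-axis is mapped onto an interval of the same length by the contraction $z\mapsto|E\cap(-\infty,z]|$. Lifting a measure from this interval to $E$ cannot increase its energy. Hence the interval has no larger capacity than $E$. By inner regularity the same holds for Borel sets.

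In the variable $z$, the density of the prior on $B$ is proportional to
\[
\cosh z\,\exp\Bigl(-\frac{\pi^2}8\sinh^2z\Bigr).
\]
It is strictly decreasing in $|z|$, because $\pi^2/4>1$. So replacing an admissible set by the centered interval of the same $z$-length increases its prior probability strictly, unless the two sets agree up to a null set. The new interval lies in $B$ and contains $[-s_0,s_0]$. If $T$ is finite, adding $T$ to it changes neither term. Therefore the minimum is taken over centered intervals.

The interval $[-s,s]$ corresponds to $[-z_0,z_0]$ with $\tanh z_0=k_s$. The map $z\mapsto\tanh((z+z_0)/2)$ sends the strip to the unit disc and this interval to $[0,k_s]$. The modulus of the Gr\"otzsch ring \cite{Ahl73} gives
\begin{equation}\label{eq:grotzsch}
\Capa([-s,s],\Omega)=\frac{4\,{\bf K}(k_s)}{{\bf K}(\sqrt{1-k_s^2})}.
\end{equation}
Dividing by $32\pi$, as in eq.(\ref{eq:C}), proves the formula for $\Phi$.

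Write the function to be minimized as $\kappa\alpha(s)+\beta(s)$. The derivatives are continuous, with $\alpha'<0<\beta'$ for $0<s<\infty$. Suppose that $s_0>0$. As $\kappa\to0$ the minimizers tend to $s_0$, and $\kappa\alpha'+\beta'>0$ on a fixed neighborhood of $s_0$. So they equal $s_0$ for small $\kappa$. Then $\Phi$ is affine with positive slope near zero, whereas $\Phi(\kappa)/\kappa\to0$ at infinity. Suppose instead that $R<\infty$. In the same way the minimizers equal $R$ for large $\kappa$. Then $\Phi$ is eventually equal to $\beta(R)$, whereas it is smaller near zero. In either case $\Phi$ is not analytic, which proves Theorem \ref{thm:one}.

We also verify the remark following eq.(\ref{eq:C}). For general $M$, the domain $\Omega$ lies in the product of $M$ slit planes. Let $u_1$ be the extremal function of $[-s,s]$ in the slit plane. The test function $M^{-1}\sum_ju_1(b^j)$ shows that $\Capa([-s,s]^M,\Omega)$ is at least $M!M^{-M}$ times the $M$-th power of eq.(\ref{eq:grotzsch}). This is positive and tends to infinity with $s$. Finiteness follows from eq.(\ref{eq:exhaust}).

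\section{Discussion}

We comment on three points.

First, the limit is connected to singular learning theory as $\kappa\to0$. Suppose that $T$ is pluripolar, as for the zero target or a finite teacher, and take $E=T\cup[-e^{-\tau},e^{-\tau}]^M$. Comparison with concentric complex balls gives $\Capa(E,\Omega)\le(1+o(1))(2\pi/\tau)^M$ as $\tau\to\infty$. Optimizing $\tau$, we find
\[
\Phi(\kappa)\le(1+o(1))\,\frac{M+1}2\Bigl(\frac{N\kappa^M}{2(M+1)!}\Bigr)^{\frac1{M+1}}\qquad(\kappa\to0).
\]
Multiplied by $L^{M+1}$, this is a constant times $H^{M/(M+1)}N^{1/(M+1)}\log n$, the form of the bound in \cite{W26}. For $M=1$ and the prior of Theorem \ref{thm:one} it is an asymptotic equality. It gives $\frac12\sqrt{HN}\log n$, in agreement with the exact threshold for $M=N=1$ in \cite{AW05}. The concentration of the posterior at the singularity $\bm b=0$ and the fixed kernel are thus the two ends of one family of sets.

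Second, the proof explains why the network learns a support and not a density. Replacing the distribution of the hidden weights by a comparable one changes $D_n$ by only $o(L^{M+1})$, while it costs a constant times $H$ in log prior probability. So it never pays. Emptying a region also costs a constant times $H$, but it can lower $D_n$ by a constant times $L^{M+1}$. The two effects balance when $H$ has order $(\log n)^{M+1}$.

Third, we note what is not proved. Corollary \ref{cor} describes the generalization error on average over $\log n$, not at each single $n$. The results hold on average, or in probability, over the output weights of the teacher; for $\nu=0$ there is no such averaging. The shape of the minimizers for $M\ge2$ is left open, as is the extension to more layers.

\section{Conclusion}

We constructed an infinite-width limit in which a three-layer Bayesian network still learns its kernel, and we determined its free energy and the posterior distribution of its hidden weights. Both are given by one variational problem, which balances the prior probability of a set against its capacity. As the width passes through the order $(\log n)^{M+1}$, the coefficient of hierarchical learning changes from the optimal one to that of single-layer learning.

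\end{document}
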